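# Approximate Learning versus Refutation in Noninteractive Local Differential Privacy: A Threshold at Factor Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Edmonds, Nikolov and Pitassi proved that agnostic learning and refutation are equivalent under non-interactive local differential privacy (LDP). We ask how good a learner must be for this equivalence to hold, and we find a sharp threshold. Suppose the learner is promised that some concept has loss at most $\theta$. For every finite concept class, reaching any fixed loss strictly between $\theta$ and $\min\{2\theta,1/2\}$ is polynomially equivalent to refutation. In contrast, an explicit class can be learned to loss $2\theta+\alpha$ with polynomially many samples, while refuting it takes exponentially many. Without the promise the threshold disappears, and a learner with any constant approximation factor $K$ yields a refuter. We also determine the degrees of the polynomials in these equivalences: $\Theta(1/\sqrt\delta)$ at loss $(2-\delta)\theta$ for fixed $\theta<1/4$, and $\Theta(K)$ without the promise.

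## 1 Introduction

Let $\mathcal C\subseteq\{\pm1\}^{\mathcal X}$ be a concept class on a finite universe, and let samples be drawn from an unknown distribution $\lambda$ on $\mathcal X\times\{\pm1\}$. Write $L_\lambda(h)=\Pr_{(x,y)\sim\lambda}[h(x)\ne y]$ and $\mathrm{opt}(\lambda)=\min_{c\in\mathcal C}L_\lambda(c)$. We compare three tasks.

- *Refutation* [Vad17, KL18, ENP22] asks us to tell apart the case $\mathrm{opt}(\lambda)\le\theta$ from the case in which every function has loss at least $\theta+\alpha$.
- *Learning with a known noise rate*, or *$(\theta,\theta')$-learning*, asks for a hypothesis of loss at most $\theta'$, given the promise $\mathrm{opt}(\lambda)\le\theta$.
- *Learning with an unknown noise rate* asks, for every $\lambda$, for a hypothesis of loss at most $K\cdot\mathrm{opt}(\lambda)+\alpha$. The case $K=1$ is agnostic learning.

We work in non-interactive $\varepsilon$-LDP, where each sample belongs to a user who sends one private message to a server. Let $W=(c(x))_{c,x}$ be the concept matrix. The factorization mechanism [ENU20] estimates the loss of every concept within $\alpha$ from
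$$O\big(\gamma_2(W,\alpha)^2\log(2|\mathcal C|)/(\varepsilon^2\alpha^2)\big)$$
samples, where $\gamma_2(W,\alpha)$ is the approximate $\gamma_2$ norm. This solves all three tasks. Nearly matching lower bounds were given for refutation in [ENU20] and for agnostic learning in [ENP22]. So in this model, finding a best concept costs about as much as finding out how well the class fits the data.

The lower bound of [ENP22] concerns learners with small *excess* loss. The usual response to hardness of agnostic learning is to settle for a constant multiple of the noise rate (see, e.g., [ABL17]), and that bound does not address such learners. Can they avoid paying for refutation, and at what approximation factor?

With interaction, knowledge of the noise rate matters little, since one can try several values of $\theta$ and validate the results. Validation takes another round, however, and in one round the two learning tasks turn out to behave differently.

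Throughout, $\varepsilon\in(0,1]$, learners may be improper, and protocols succeed with probability $2/3$. Hidden constants are absolute unless stated otherwise.

### 1.1 The threshold for a known noise rate

Below factor two, learning implies refutation for every class.

**Theorem 1.** *Let $0<\theta\le\theta'<\min\{2\theta,1/2\}$, and put*
$$\delta=\min\Big\{2-\frac{\theta'}{\theta},\ \frac{1-2\theta'}{1-2\theta}\Big\}.$$
*Suppose a non-interactive $\varepsilon$-LDP protocol $(\theta,\theta')$-learns $\mathcal C$ from $n$ samples. Then, for all $\alpha\in(0,1/2]$,*
$$\gamma_2(W,\alpha)\le\sqrt{\log_2(2|\mathcal C|)}\cdot(2+\varepsilon^2n)^{O(D\log(1/\alpha))},$$
*where $D=1/\delta$. If $\theta<1/4$, then $\theta'=(2-\delta)\theta$ and we may also take $D=1/\sqrt{\delta(1-4\theta)}$.*

For constant parameters, $\mathcal C$ can therefore be refuted and agnostically learned from $\mathrm{poly}(n)\log^2(2|\mathcal C|)$ samples. Conversely, an agnostic learner with accuracy $\theta'-\theta>0$ is a $(\theta,\theta')$-learner.

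Just above factor two, the implication fails by an exponential margin.

**Theorem 2.** *For every $m$ there is an explicit class of at most $2^{6m}$ concepts on $\{0,1\}^{6m}$ with the following properties under non-interactive $\varepsilon$-LDP.*

1. *For all $\theta\ge0$ and $\alpha\in(0,1)$, it can be $(\theta,2\theta+\alpha)$-learned from $O(m^2/(\varepsilon^2\alpha^6))$ samples.*
2. *Distinguishing $\mathrm{opt}(\lambda)=0$ from uniformly random labels requires $\Omega(2^{m/4}/\varepsilon^2)$ samples.*
3. *For $m\ge64$, its concept matrix satisfies $\gamma_2(W,1/3)\ge2^{\Omega(m)}$.*

Part 2 rules out even the easiest refutation problem. By part 3 and Theorem 1, for each fixed $\theta\in(0,1/4)$, the sample complexity of learning this class drops from exponential to polynomial as $\theta'$ crosses $2\theta$.

The noise rate $1/4$ is also critical. For $1/4\le\theta<1/2$, any constant advantage over random guessing implies refutation. For $\theta<1/4$ it does not.

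### 1.2 No threshold for an unknown noise rate

**Theorem 3.** *Let $K\ge1$. Suppose a non-interactive $\varepsilon$-LDP protocol with $n$ samples achieves loss $K\cdot\mathrm{opt}(\lambda)+1/(32K)$ on every $\lambda$. Then, for all $\alpha\in(0,1/2]$,*
$$\gamma_2(W,\alpha)\le(2+\varepsilon^2n)^{O(K\log(1/\alpha))}.$$

For the class in Theorem 2, knowing the single number $\theta$ thus saves exponentially many samples. This is so even though, in our protocol, only the server needs to know it.

The exponents in both equivalences are optimal.

**Theorem 4.** *Fix $\theta\in(0,1/4)$, $\delta\in(0,1/4]$ and $K\ge4$. In each case below there is a sequence of classes and sample sizes, with $\varepsilon^2n\to\infty$ and $\log|\mathcal C|=(\varepsilon^2n)^{o(1)}$, such that:*

1. *$n$ samples suffice for $(\theta,(2-\delta)\theta)$-learning, and $\gamma_2(W,1/3)\ge(\varepsilon^2n)^{\Omega(1/\sqrt\delta)}$;*
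2. *$n$ samples suffice for the task in Theorem 3, and $\gamma_2(W,1/3)\ge(\varepsilon^2n)^{\Omega(K)}$.*

By the simulations of [KLNRS11], the same polynomial equivalences and exponential separation hold for non-adaptive statistical queries.

### 1.3 Techniques and earlier work

The closest result is that of [ENP22], which gives a sharper bound for $K=1$. We take from it the idea of comparing concepts in pairs. With a known noise rate, a pair yields less than a row of their difference matrix. We show that *one* of the two concepts can be evaluated given the value of the other, but we cannot choose which. This defines a tournament on $\mathcal C$, and a small dominating set completes the proof. Ko [Ko83] used dominating sets in a similar way for P-selective languages.

Daniely and Feldman [DF19] bound realizable learning from below by margin complexity, for classes closed under negation. Dagan and Feldman [DaF20] prove exponential lower bounds for large-margin halfspaces. Neither work concerns the approximation factor. Our threshold does not appear for classes closed under negation (Proposition 10).

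The class in Theorem 2 consists of subsets of lines. It relies on the cheap randomized test for point-line incidence exploited in [CLV19, CHHS23]. Our use of polynomial approximation is related to its use for private query release in [TUV12]. Passing from approximate degree to a matrix norm follows the approach of [She11].

## 2 Preliminaries

### 2.1 Norms

The norm $\gamma_2(M)$ is the minimum of $\max_i\|r_i\|\cdot\max_j\|g_j\|$ over Euclidean vectors with $M_{ij}=\langle r_i,g_j\rangle$. The quantity $\gamma_2(M,\alpha)$ is the least $\gamma_2$ norm of a matrix within $\alpha$ of $M$ in every entry. We use the following standard properties.

- Repeating rows or columns, or changing their signs, does not change $\gamma_2$.
- Scaling the rows by numbers of absolute value at most $B$ multiplies $\gamma_2$ by at most $B$.
- The norm is submultiplicative under the entrywise product $\circ$.
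- Stacking $J$ matrices of norm at most $N$ gives a matrix of norm at most $\sqrt J\,N$.

The next lemma rounds real matrices to a sign matrix. Its proof is in Appendix A.

**Lemma 5.** *Let $S$ be a sign matrix. Let $F_1,F_2$ be matrices of the same shape, with entries in $[0,1]$ and $\gamma_2(F_i)\le N$, where $N\ge2$. Let $\rho\in(0,1]$. Suppose that any two positions $e,e'$ in a common row with $S(e)\ne S(e')$ satisfy*
$$\max_{i=1,2}\big|\sqrt{F_i(e)}-\sqrt{F_i(e')}\big|\ge\rho.$$
*Then $\gamma_2(S,\alpha)\le N^{O(\log(1/\alpha)/\rho)}$ for all $\alpha\in(0,1/2]$.*

When only one matrix is needed, we take $F_2=0$.

### 2.2 Differential privacy

Put $\mathcal Z=\mathcal X\times\{\pm1\}$. For a function $f$ on $\mathcal Z$, write $f(\lambda)=\mathbb E_{z\sim\lambda}f(z)$.

In a non-interactive $\varepsilon$-LDP protocol, user $i$ applies a randomized map to their sample $z_i\in\mathcal Z$. Changing $z_i$ changes the probability of any set of messages by a factor of at most $e^\varepsilon$. The output is computed from the transcript of all messages. Our lower bounds allow public coins, which count as part of the transcript. Our protocols do not need them.

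**Lemma 6** (Factorization mechanism [ENU20]). *Let $M$ be a matrix with $r$ rows, with columns indexed by $\mathcal Z$, and with $\gamma_2(M)\le N$, where $N\ge1$. For $\tau\in(0,1)$, a non-interactive $\varepsilon$-LDP protocol with $O(N^2\log(2r)/(\varepsilon^2\tau^2))$ samples estimates the means of all rows under $\lambda$ within $\tau$, with probability at least $2/3$.*

## 3 Refutation versus Learning: Known Noise Rate

This section proves Theorem 1. Sections 3.1 and 3.2 are also used later.

### 3.1 KL-divergence bound

The following is a form of the standard divergence calculation for local protocols [DJW18, ENU20].

**Lemma 7.** *For every non-interactive $\varepsilon$-LDP protocol with $n$ users, there is a map $\phi$ from $\mathcal Z$ to a Euclidean space with $\|\phi(z)\|\le3\varepsilon\sqrt n$ and the following property. For all $\lambda,\mu$, the transcripts under $\lambda$ and $\mu$ have total variation distance at most $\|\phi(\lambda)-\phi(\mu)\|$.*

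*Proof.* Fix $z_0\in\mathcal Z$. Let $\nu_i$ be the joint law of the public coins and the message of user $i$ on input $z_0$. Let $r_i(z)\in L_2(\nu_i)$ be the density of the corresponding law on input $z$. Its values lie in $[e^{-\varepsilon},e^\varepsilon]$.

The messages are independent given the coins, and KL-divergence is at most $\chi^2$-divergence. So the KL-divergence between the transcripts is at most
$$\sum_i\int\frac{(r_i(\lambda)-r_i(\mu))^2}{r_i(\mu)}\,d\nu_i\le e\sum_i\|r_i(\lambda)-r_i(\mu)\|^2 .$$
Set $\phi(z)=\sqrt{e/2}\,(r_i(z)-1)_{i\le n}$ and apply Pinsker's inequality. The norm bound follows from $e^\varepsilon-1\le2\varepsilon$. The span of these vectors is finite-dimensional because $\mathcal Z$ is finite. ∎

Fix a protocol and its map $\phi$. Call $f:\mathcal Z\to\mathbb R$ a *test* if $f=\langle v,\phi\rangle+\kappa$ with $\|v\|\le6$ and $\kappa\in\mathbb R$. If $|f|\le R$, then $|\kappa|\le R+18\varepsilon\sqrt n$. Hence any family of tests $f_c$ bounded by $R$, and any fixed $h:\mathcal X\to\{\pm1\}$, satisfy
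$$\gamma_2\big((f_c(x,h(x)))_{c,x}\big)\le R+36\varepsilon\sqrt n.\tag{1}$$

### 3.2 Duality

A *loss profile* is a function $\ell:\mathcal Z\to[0,1]$ with $\ell(x,1)+\ell(x,-1)=1$ for all $x$. Each hypothesis $h$ has the profile $\ell_h(x,y)=\mathbb I[h(x)\ne y]$, and $\ell_h(\lambda)=L_\lambda(h)$.

**Lemma 8.** *Let $\Lambda,\Lambda'$ be nonempty compact convex sets of distributions. Let $B,B'$ be nonnegative affine functions on them, and let $w\in(0,1]$. Suppose the protocol achieves loss $B(\lambda)$ on every $\lambda\in\Lambda$ and loss $B'(\mu)$ on every $\mu\in\Lambda'$. Then there are a loss profile $\ell$ and a test $f$ such that*
$$\ell(\lambda)-f(\lambda)\le B(\lambda)\quad(\lambda\in\Lambda),\qquad w\ell(\mu)+f(\mu)\le wB'(\mu)\quad(\mu\in\Lambda').$$

*Proof.* Consider
$$\Psi=\big[\ell(\lambda)-B(\lambda)-\langle v,\phi(\lambda)\rangle\big]+\big[w\ell(\mu)-wB'(\mu)+\langle v,\phi(\mu)\rangle\big].$$
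We claim that for every $(\lambda,\mu)$, some $(\ell,v)$ with $\|v\|\le6$ gives $\Psi\le0$.

If $\|\phi(\lambda)-\phi(\mu)\|\ge1/3$, choose $v$ with $\langle v,\phi(\lambda)-\phi(\mu)\rangle\ge2$, and any $\ell$. Otherwise, run the protocol on $\lambda$. Its output meets the guarantee for $\lambda$ with probability at least $2/3$. By Lemma 7, it meets the guarantee for $\mu$ with probability greater than $1/3$. So some $h$ meets both, and we take $\ell=\ell_h$ and $v=0$.

The function $\Psi$ is affine in $(\lambda,\mu)$ and affine in $(\ell,v)$, and both domains are compact and convex. By the minimax theorem, one pair $(\ell,v)$ works for all $(\lambda,\mu)$. Let $\kappa$ be the maximum of the first bracket over $\Lambda$, and set $f=\langle v,\phi\rangle+\kappa$. ∎

**Lemma 9.** *Suppose the protocol $(\theta,\theta')$-learns $\mathcal C$. For all $c,c'\in\mathcal C$ there are a loss profile $\ell$, a test $f$, and numbers $a,b\ge0$ such that, with $s=\theta'-(a+b)\theta/2$, the following hold everywhere on $\mathcal Z$:*
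$$\ell-f\le s+a\,\ell_c,\tag{2}$$
$$\ell+f\le s+b\,\ell_{c'}.\tag{3}$$

*Proof.* Apply Lemma 8 with $\Lambda=\{\lambda:L_\lambda(c)\le\theta\}$, $\Lambda'=\{\mu:L_\mu(c')\le\theta\}$, $B=B'=\theta'$ and $w=1$. Linear programming duality gives multipliers $a,b\ge0$ with
$$\ell-f\le\theta'+a(\ell_c-\theta),\qquad\ell+f\le\theta'+b(\ell_{c'}-\theta)$$
pointwise. Now add the constant $(b-a)\theta/2$ to $f$. ∎

### 3.3 Warm-up: classes closed under negation

**Proposition 10.** *Let $0<\theta\le\theta'<1/2$. If $\mathcal C=-\mathcal C$ can be $(\theta,\theta')$-learned from $n$ samples, then, for all $\alpha\in(0,1/2]$,*
$$\gamma_2(W,\alpha)\le\Big(2+\frac{\varepsilon\sqrt n}{1-2\theta'}\Big)^{O(\log(1/\alpha)/\theta)}.$$

*Proof.* Apply Lemma 9 to $c$ and $c'=-c$, and put $g(x)=f(x,1)-f(x,-1)$. Adding (2) at $(x,c(x))$ to (3) at $(x,-c(x))$ gives
$$c(x)g(x)\ge1-2s=1-2\theta'+(a+b)\theta.$$
Adding them with the two labels exchanged gives $c(x)g(x)\le2s-1+a+b\le a+b$.

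Thus $a+b\ge1-2\theta'$, and $c(x)g(x)/(a+b)\in[\theta,1]$. Let row $c$ of $F_1$ be $\frac12+\frac{g}{2(a+b)}$. The constant term of $f$ cancels in $g$, so $\gamma_2(F_1)=O(1+\varepsilon\sqrt n/(1-2\theta'))$. Apply Lemma 5 with $\rho=\theta/2$. ∎

### 3.4 General case

Assume now the hypotheses of Theorem 1. For a general pair of concepts we must also recognize the points where they agree. The next lemma does this using the value of one concept.

**Lemma 11.** *In Lemma 9, suppose that $c'\ne-c$ and $b\le a$. Define*
$$U(x)=s-f(x,c'(x)),\qquad V(x)=2s+b-1-f(x,1)-f(x,-1).$$
*Then $0\le s\le1/2$, $b\le2$, $|f|\le4$, and $U,V$ take values in $[0,10]$. Moreover, if $c(x)=c'(x)$ and $c(x')\ne c'(x')$, then*
$$\max\Big\{\big|\sqrt{U(x)}-\sqrt{U(x')}\big|,\ \big|\sqrt{V(x)}-\sqrt{V(x')}\big|\Big\}=\Omega(1/D).$$

*Proof.* **Bounds on the parameters.** Choose $x_0$ with $c(x_0)=c'(x_0)=y_0$. Adding (2) and (3) gives
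$$\ell(x_0,y_0)\le s,\qquad\ell(x_0,-y_0)\le s+(a+b)/2.$$
Hence $s\ge0$ and $(a+b)/2\ge1-2s$. Since $(a+b)/2=(\theta'-s)/\theta$, we obtain
$$0\le s\le s_1:=\frac{\theta'-\theta}{1-2\theta}<\frac12,\qquad b\le\frac{a+b}2<2.$$
Inequalities (2) and (3) also give $|f|\le s+a+b\le2\theta'/\theta<4$. Thus $U,V\le10$. Inequality (3) at $(x,c'(x))$ shows that $U\ge0$, and its sum over the two labels shows that $V\ge0$.

Put
$$\sigma=2-4s-\frac{a+b}2=2-\frac{\theta'}\theta+s\Big(\frac1\theta-4\Big).\tag{4}$$
This expression is affine in $s$. It equals $2-\theta'/\theta$ at $s=0$, and $(1-2\theta')/(1-2\theta)$ at $s=s_1$. Therefore $\sigma\ge\delta>0$. This is where the threshold enters.

**Agreement and disagreement.** Fix a point $x$ and write $y=c'(x)$. Then
$$2U(x)-V(x)=1-b+f(x,-y)-f(x,y).$$

Suppose $c(x)=y$. Inequality (2) at $(x,y)$ gives $U(x)\le2s$. Adding it to (3) at $(x,-y)$ gives $f(x,-y)-f(x,y)\le2s+b-1$. So
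$$U(x)\le2s,\qquad2U(x)-V(x)\le2s.\tag{5}$$

Suppose $c(x)=-y$. Adding (2) at $(x,-y)$ to (3) at $(x,y)$ gives $f(x,-y)-f(x,y)\ge1-2s$. Using $b\le a$,
$$2U(x)-V(x)\ge2-b-2s\ge2s+\sigma.\tag{6}$$

**Separation of the square roots.** Let $(U,V)$ be the values at a point of agreement, and $(U',V')$ the values at a point of disagreement. By (5) and (6),
$$2(U'-U)+(V-V')\ge\sigma.$$
If $U'-U\ge\sigma/4$, then $U\le2s$ gives
$$\sqrt{U'}-\sqrt U\ge\frac{\sigma}{8\sqrt{2s+\sigma/4}}.$$
Otherwise $V-V'\ge\sigma/2$, and (6) gives $V'\le2U'\le4s+\sigma/2$. Then
$$\sqrt V-\sqrt{V'}\ge\frac{\sigma}{4\sqrt{4s+\sigma}}.$$
In both cases the separation is at least $\sigma/(12\sqrt{s+\sigma})$. Since $s+\sigma\le2$, this is $\Omega(\delta)$.

If $\theta<1/4$, then (4) gives $s\le\sigma\theta/(1-4\theta)$, so $s+\sigma\le\sigma/(1-4\theta)$. The separation is then $\Omega(\sqrt{\delta(1-4\theta)})$. ∎

*Proof of Theorem 1.* Apply Lemma 9 once to each unordered pair of distinct concepts. Exchanging the concepts and negating $f$ exchanges $a$ and $b$. So we can name the concepts $c,c'$ in such a way that $b\le a$. Draw an edge from $c'$ to $c$. This makes $\mathcal C$ a tournament.

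Every tournament has a vertex with edges to at least half of the other vertices. Remove such a vertex together with its out-neighbours, and repeat. This partitions $\mathcal C$ into at most $\log_2(2|\mathcal C|)$ groups. Each group has a leader with edges to all its other members.

Fix a group with leader $c'$, and let $S=(c(x)c'(x))_{c,x}$, with $c$ ranging over the group. For $c\ne\pm c'$, let row $c$ of $F_1$ and $F_2$ be the functions $U/10$ and $V/10$ from Lemma 11. For $c=\pm c'$ the row of $S$ is constant, and we use zero rows.

All rows use the same function $c'$, so (1) gives $\gamma_2(F_i)=O(1+\varepsilon\sqrt n)$. Lemmas 5 and 11 now yield
$$\gamma_2(S,\alpha)\le(2+\varepsilon^2n)^{O(D\log(1/\alpha))}.$$
Multiplying column $x$ by $c'(x)$ turns $S$ into the concept matrix of the group. Stacking the groups proves the theorem. ∎

## 4 Refutation versus Learning: Unknown Noise Rate

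When the noise rate is unknown, the two distributions in a pair may have very different rates. We exploit this by giving them unequal weights. Any concept can then serve as the leader of the whole class.

*Proof of Theorem 3.* Fix $c_0\in\mathcal C$, and put $w=1/(4K)$ and $\alpha_0=1/(32K)=w/8$. For each $c\in\mathcal C$, apply Lemma 8 with $\Lambda=\Lambda'$ the set of all distributions, and with
$$B(\lambda)=KL_\lambda(c)+\alpha_0,\qquad B'(\mu)=KL_\mu(c_0)+\alpha_0.$$
Evaluating on point masses, we obtain
$$\ell-f\le K\ell_c+\alpha_0,\qquad w\ell+f\le w(K\ell_{c_0}+\alpha_0).\tag{7}$$
In particular $|f|\le2K$. Put $U_c(x)=w\alpha_0-f(x,c_0(x))$. By (7),
$$0\le w\,\ell(x,c_0(x))\le U_c(x)\le2K.$$

If $c(x)=c_0(x)$, the first inequality in (7) gives $U_c(x)\le2\alpha_0=w/4$.

If $c(x)\ne c_0(x)$, adding the two inequalities at $(x,c(x))$ gives $\ell(x,c(x))\le wK+2\alpha_0\le1/2$. Hence $\ell(x,c_0(x))\ge1/2$, and $U_c(x)\ge w/2$.

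Let $F_1=(U_c(x)/(2K))_{c,x}$. By (1), $\gamma_2(F_1)=O(1+\varepsilon\sqrt n)$. The square roots of its entries in the two cases differ by at least $(1-1/\sqrt2)/(4K)$. Apply Lemma 5 to $S=(c(x)c_0(x))_{c,x}$, and change the column signs. ∎

## 5 Learning without Refutation

We now give one family of classes that proves both Theorem 2 and Theorem 4.

The positive points of each concept will lie on a line. Suppose for a moment that no single point has noticeable mass. If positive examples have total mass at most $2\theta$, the constant hypothesis $-1$ is good enough. Otherwise the line of the target concept contains more than half of the positive mass, which identifies the concept. The learner never checks the labels within the line, so we are free to make them hard to check.

### 5.1 The concept classes

Fix $k,m\ge1$, and put $q=2^{km}$ and $d=2km$. Let $\mathcal P_j$ be the space of polynomials over $\mathbb F_2$ of degree less than $j$. Fix $\mathbb F_2$-linear identifications $\mathcal P_d\cong\mathbb F_q^2$ and $\mathbb F_q\cong(\mathbb F_2^m)^k$.

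For $a=(a_1,a_2)\in\mathcal P_d$, let $\chi(a)=a_1a_2\in\mathbb F_q$, with blocks $\chi_1(a),\dots,\chi_k(a)\in\mathbb F_2^m$. For $a,u\in\mathcal P_d$, define the bits
$$\beta_i(a,u)=\langle\chi_i(a),\chi_i(u)\rangle\bmod2,\qquad i\in[k].$$

The universe is $\mathcal X=\mathcal P_d\times\mathcal P_{2d}$. Each $(a,b)\in\mathcal P_d\times\mathcal P_{2d}$ gives a line
$$H=\{(u,au+b):u\in\mathcal P_d\},$$
where $au$ is the product of polynomials. Two distinct lines share at most one point, since the polynomial ring has no zero divisors.

Let $c_H(u,v)=1$ if $(u,v)\in H$ and $\beta_i(a,u)=1$ for some $i$. Let $c_H(u,v)=-1$ otherwise. These concepts form the class $\mathcal C_{k,m}$. We index them by lines, as repeated rows do not affect our norms. There are $2^{6km}$ points and $2^{6km}$ lines.

### 5.2 Upper bound

**Proposition 12.** *Let $\theta\ge0$ and $\alpha\in(0,1)$. Under non-interactive $\varepsilon$-LDP, the class $\mathcal C_{k,m}$ can be:*

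1. *$(\theta,2\theta+\alpha)$-learned from $O(d^2/(\varepsilon^2\alpha^6))$ samples;*
2. *$\big(\theta,(2-\frac1{k+1})\theta+\alpha\big)$-learned from $O(2^md^2/(\varepsilon^2\alpha^6))$ samples;*
3. *learned to loss $4\sqrt k\cdot\mathrm{opt}(\lambda)+\alpha$, on every $\lambda$, from $O(2^mk^6d^2/(\varepsilon^2\alpha^6))$ samples.*

*Proof.* For part 1 put $R_H=0$. For parts 2 and 3 put
$$R_H(u,v)=\mathbb I[(u,v)\in H]\cdot\frac1k\sum_i\beta_i(a,u).$$
In the latter case $R_H$ vanishes where $c_H=-1$, and lies in $[1/k,1]$ where $c_H=1$.

**The queries.** Let $\eta\in(0,1)$, to be chosen below, and let $\tau=\eta^2/100$. We estimate within $\tau$ every mass $\lambda(x,y)$, the total positive mass, and, for every line $H$,
$$\sum_{x\in H}\lambda(x,1)\qquad\text{and}\qquad\sum_xR_H(x)\lambda(x,-1).$$

To bound the cost, take a field $E$ of characteristic two with $4d/\tau\le|E|\le8d/\tau$. Replace the indicator of $(u,v)\in H$ by
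$$\Pr_{t\in E}[v(t)=a(t)u(t)+b(t)].$$
A nonzero polynomial in $\mathcal P_{2d}$ has fewer than $2d$ roots, so this changes each entry by at most $\tau/2$.

For fixed $t$, the indicator of this event is the inner product of the indicator vector of a line in $E^2$ with a standard basis vector. The approximating matrix therefore has $\gamma_2$ norm at most $\sqrt{|E|}$. Each matrix $\beta_i$ has at most $2^m$ distinct columns, and so has norm at most $2^{m/2}$. The remaining queries have norm $O(1)$.

There are $2^{O(d)}$ queries in all. By Lemma 6, $O(d^2/(\varepsilon^2\eta^6))$ samples suffice in part 1, and $2^m$ times as many suffice in parts 2 and 3. From now on, assume that all estimates are accurate.

**Heavy points.** Let $X_0$ be the set of points with estimated mass at least $\eta/2$. Then $|X_0|\le4/\eta$, and each point outside $X_0$ has mass at most $\eta$.

On $X_0$, the learner always predicts the label with the larger estimated mass. This contributes at most $B+\eta$ to its loss, where
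$$B=\sum_{x\in X_0}\min_y\lambda(x,y)$$
is the least possible contribution. It remains to choose the labels outside $X_0$. Define
$$P=\sum_{x\notin X_0}\lambda(x,1),\qquad p_H=\sum_{x\in H\setminus X_0}\lambda(x,1),\qquad r_H=\sum_{x\notin X_0}R_H(x)\lambda(x,-1),$$
and put $e_H=P-p_H+r_H$. Each of $B,P,p_H,r_H$ can be computed from our estimates with error at most $(|X_0|+1)\tau\le\eta/20$. In particular, we have estimates $\hat B,\hat P,\hat e_H$ with error at most $\eta$.

Let $L_1(H)$ be the part of the loss of $c_H$ incurred outside $X_0$. The false negatives there have mass between $P-p_H$ and $P$. The false positives have mass at least $r_H$, and in parts 2 and 3 at most $kr_H$. Thus
$$e_H\le L_1(H),\qquad\text{and in parts 2 and 3,}\quad L_1(H)\le P+ke_H.\tag{8}$$
Outside $X_0$, two distinct lines share mass at most $\eta$. So distinct lines $H,H',H''$ satisfy
$$e_H+e_{H'}\ge P-\eta+r_H+r_{H'},\tag{9}$$
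$$e_H+e_{H'}+e_{H''}\ge2P-3\eta.\tag{10}$$
Let $c_{H^*}$ be an optimal concept.

**Parts 1 and 2.** Put $\delta=0$ in part 1 and $\delta=1/(k+1)$ in part 2. Let $\theta_1=\theta-B$ and $\hat\theta_1=\theta-\hat B$. The promise gives $L_1(H^*)\le\theta_1$. Call $H$ a *candidate* if $\hat e_H\le\hat\theta_1+2\eta$. Then $H^*$ is a candidate, and every candidate has $e_H\le\theta_1+4\eta$.

If $\hat P\le(2-\delta)\hat\theta_1+12\eta$, predict $-1$ outside $X_0$. The loss there is $P\le(2-\delta)\theta_1+15\eta$.

Otherwise $P>(2-\delta)\theta_1+9\eta$. In this case, predict $1$ exactly where the concept of some candidate does. By (9), any candidate $H\ne H^*$ satisfies
$$r_H\le2\theta_1+9\eta-P<\delta\theta_1.$$
In part 1 this is impossible, so $H^*$ is the only candidate and the loss outside $X_0$ is at most $\theta_1$.

In part 2, three candidates would give $P\le\frac32\theta_1+\frac{15}2\eta$ by (10). This is impossible because $\delta\le1/2$. So there is at most one candidate besides $H^*$, and only its false positives can increase the loss. The loss outside $X_0$ is therefore at most
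$$\theta_1+k\delta\theta_1=(2-\delta)\theta_1.$$

In every case the total loss is at most
$$B+(2-\delta)(\theta-B)+16\eta\le(2-\delta)\theta+16\eta.$$
Take $\eta=\alpha/16$.

**Part 3.** Let $H$ minimize $\hat e_H$, and write $L^*=L_1(H^*)$. By (8), $\hat e_H\le L^*+\eta$.

If $\hat P\le\sqrt k\,\hat e_H$, predict $-1$ outside $X_0$. The loss there is $P\le\sqrt k(L^*+\eta)+\eta$.

Otherwise use $c_H$ outside $X_0$. If $H=H^*$, the loss there is $L^*$. If not, (9) gives $P\le2L^*+3\eta$, and (8) gives
$$L_1(H)\le P+k\hat e_H+k\eta\le P+\sqrt k(P+\eta)+k\eta\le4\sqrt k\,L^*+8k\eta.$$
Since $B+L^*\le\mathrm{opt}(\lambda)$, the total loss is at most $4\sqrt k\cdot\mathrm{opt}(\lambda)+9k\eta$. Take $\eta=\alpha/(9k)$. ∎

### 5.3 Lower bound

For $S\subseteq[k]$, put $\psi_S(a,u)=(-1)^{\sum_{i\in S}\beta_i(a,u)}$. Define an operator from functions on points to functions on lines by
$$(T_Sg)(a,b)=\mathbb E_u\big[\psi_S(a,u)\,g(u,au+b)\big].$$
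All expectations and $L_2$ norms in this subsection use uniform measures.

**Lemma 13.** *For $S\ne\emptyset$, the $L_2\to L_2$ norm of $T_S$ is at most $2\cdot2^{-m|S|/8}$.*

*Proof.* Expand $g(u,v)=\sum_\xi g_\xi(u)(-1)^{\xi(v)}$, where $\xi$ ranges over linear functionals on $\mathcal P_{2d}$. Then
$$(T_Sg)(a,b)=\sum_\xi(-1)^{\xi(b)}\,\mathbb E_u\big[\psi_S(a,u)(-1)^{\xi(au)}g_\xi(u)\big].$$
By Parseval's identity, it suffices to bound, for each $\xi$, the operator $A$ with kernel $\psi_S(a,u)(-1)^{\xi(au)}$. We have $\|A\|^4\le\operatorname{tr}((AA^*)^2)$, and this trace equals
$$\mathbb E_{a,a',u,u'}\Big[(-1)^{\sum_{i\in S}\langle\chi_i(a)+\chi_i(a'),\,\chi_i(u)+\chi_i(u')\rangle}\,(-1)^{\xi((a+a')(u+u'))}\Big].\tag{11}$$

Let $\omega$ be any additive character of $\mathcal P_d$, and let $\zeta$ be a nontrivial additive character of $\mathbb F_q$. Then $|\mathbb E_a\zeta(a_1a_2)\omega(a)|=1/q$, because the average over $a_1$ vanishes for all but one value of $a_2$.

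The Fourier coefficients of any $F:\mathbb F_q\to[-1,1]$ have absolute sum at most $\sqrt q$. Consequently,
$$\big|\mathbb E_a[F(\chi(a))\omega(a)]-\mathbb E[F]\,\mathbb E[\omega]\big|\le q^{-1/2}.$$

When the other variables are fixed, the second factor in (11) is a character of $a$, up to sign. We may therefore replace $\chi(a)$ by an independent uniform element of $\mathbb F_q$, changing (11) by at most $q^{-1/2}$. Do the same for $a'$, $u$ and $u'$ in turn.

The two factors are now independent, and the first has mean $2^{-m|S|}$. Hence
$$\|A\|^4\le2^{-m|S|}+4q^{-1/2}\le5\cdot2^{-m|S|/2}.\qquad∎$$

Summing over coordinates extends the lemma to vector-valued $g$. Let $M$ be a matrix indexed by lines and points. Factor $M$ optimally, take $g$ to be its column vectors, and apply Cauchy–Schwarz. For $S\ne\emptyset$ this gives
$$\Big|\mathbb E_{a,b,u}\big[\psi_S(a,u)\,M_{(a,b),(u,au+b)}\big]\Big|\le2\cdot2^{-m|S|/8}\,\gamma_2(M).\tag{12}$$

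**Lemma 14.** *If $m\ge64k$, the concept matrix of $\mathcal C_{k,m}$ satisfies $\gamma_2(W,1/3)\ge2^{\Omega(m\sqrt k)}$.*

*Proof.* Let $M$ be within $1/3$ of $W$ in every entry. For uniform $a,b,u$, write $Y=M_{(a,b),(u,au+b)}$ and $\beta=(\beta_i(a,u))_i$. Let $\mathrm{OR}:\{0,1\}^k\to\{\pm1\}$ equal $-1$ only at the origin. Then $|Y-\mathrm{OR}(\beta)|\le1/3$.

For $z\in\{0,1\}^k$, define $\pi(z)=2^k\Pr[\beta=z]$ and
$$p(z)=2^k\,\mathbb E\big[Y\,\mathbb I[\beta=z]\big]=\sum_{S\subseteq[k]}\mathbb E[Y\psi_S]\,(-1)^{\sum_{i\in S}z_i}.$$
Expand $\pi$ in the same way, and apply (12) to the all-ones matrix. This gives $|\pi(z)-1|\le2^{k+1-m/8}\le1/64$. Thus
$$|p(z)-\mathrm{OR}(z)|\le\pi(z)/3+|\pi(z)-1|\le0.4.$$

Let $j\ge1$ be the least degree of a real polynomial that is within $1/2$ of $\mathrm{OR}$ on $\{0,1\}^k$. Nisan and Szegedy [NS94] proved that $j=\Omega(\sqrt k)$.

The terms of $p$ with $|S|<j$ cannot give such an approximation. So, by (12),
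$$0.1\le\sum_{|S|\ge j}\big|\mathbb E[Y\psi_S]\big|\le2^{k+1-mj/8}\,\gamma_2(M).$$
Hence $\gamma_2(M)\ge2^{mj/8-6k}\ge2^{mj/32}$. ∎

*Proof of Theorem 2.* Take the class $\mathcal C_{1,m}$. Parts 1 and 3 follow from Proposition 12 and Lemma 14.

For part 2, let $\lambda_H$ be uniform on the line $H$ and labelled by $c_H$. Let $\mu_H$ be uniform on $H$ with random labels. Let $\phi$ be the map from Lemma 7 for a protocol that distinguishes the two cases. Then $\|\phi(\lambda_H)-\phi(\mu_H)\|\ge1/3$ for every $H$.

Put $g(x)=(\phi(x,1)-\phi(x,-1))/2$, so that $\|g(x)\|\le3\varepsilon\sqrt n$. On $H$ we have $c_H=-\psi_{\{1\}}$, and therefore
$$\phi(\lambda_H)-\phi(\mu_H)=-(T_{\{1\}}g)(H).$$
Lemma 13 gives $1/3\le6\varepsilon\sqrt n\,2^{-m/8}$. That is, $n\ge2^{m/4}/(324\varepsilon^2)$. ∎

*Proof of Theorem 4.* For part 1, take $k=\lfloor1/(2\delta)\rfloor-1\ge1$, so that $1/(k+1)\ge2\delta$. Apply Proposition 12(2) with $\alpha=\delta\theta$. For part 2, take $k=\lfloor K^2/16\rfloor$ and apply Proposition 12(3) with $\alpha=1/(32K)$.

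In either case, let $m\to\infty$. For large $m$, a sample of size $n=\lceil2^{2m}/\varepsilon^2\rceil$ suffices, and $\log_2|\mathcal C_{k,m}|\le6km$. Lemma 14 gives $\gamma_2(W,1/3)\ge(\varepsilon^2n)^{\Omega(\sqrt k)}$. Finally, $\sqrt k=\Omega(1/\sqrt\delta)$ in part 1, and $\sqrt k=\Omega(K)$ in part 2. ∎

## 6 Open problems

Theorems 1 and 2 decide whether $(\theta,\theta')$-learning implies refutation for all constants $0<\theta\le\theta'<1/2$ with $\theta'\ne2\theta$. They do not cover loss exactly $2\theta$, with no additive slack.

One could also let the learner output a short list of hypotheses, of which only one has to be good. How does the threshold depend on the length of the list?

Finally, Theorem 4 shows that $\gamma_2(W,1/3)$ determines the cost of approximate learning only up to a power that grows with the approximation factor. Is there an efficiently computable quantity that determines this cost up to logarithmic factors?

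## Appendix A: Derivation of the rounding lemma

*Proof of Lemma 5.* Fix a row. Let $A\subseteq[0,1]^2$ consist of the points $(\sqrt{F_1(e)},\sqrt{F_2(e)})$ for the positions $e$ in that row with $S(e)=1$. Define
$$G(t_1,t_2)=1-2\min\Big\{1,\ \rho^{-1}\operatorname{dist}_\infty\big((|\sin\tfrac{t_1}2|,|\sin\tfrac{t_2}2|),A\big)\Big\},$$
with $G=-1$ if $A$ is empty. This function takes values in $[-1,1]$ and is $O(1/\rho)$-Lipschitz. It is even and $2\pi$-periodic in each variable. By the separation hypothesis, it equals $S(e)$ whenever $\sin^2(t_i/2)=F_i(e)$ for $i=1,2$.

The Jackson kernel of order $j$ is an even, nonnegative trigonometric polynomial of degree $O(j)$. On $[-\pi,\pi]$ it has integral one and first absolute moment $O(1/j)$. Convolve $G$ with this kernel in each variable, taking $j=O(1/\rho)$ large enough that the result is uniformly within $1/3$ of $G$.

The result is even in each variable, so it is a polynomial of degree $O(1/\rho)$ in the quantities $p_i=\sin^2(t_i/2)$. It maps $[0,1]^2$ into $[-1,1]$.

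Compose it with the polynomial that sends $r\in[-1,1]$ to the expected majority of an odd number, $O(\log(1/\alpha))$, of independent signs of mean $r$. By Hoeffding's inequality, we obtain a polynomial $Q$ of degree at most $J=O(\log(1/\alpha)/\rho)$ such that $|Q|\le1$ on $[0,1]^2$ and
$$|Q(F_1(e),F_2(e))-S(e)|\le\alpha$$
throughout the row.

Expand $Q$ in products of Chebyshev polynomials shifted to $[0,1]$. Since $|Q|\le1$, the coefficients of this expansion are at most $4$ in absolute value. The shifted Chebyshev polynomial of degree $i$ has monomial coefficients of absolute sum at most $6^i$. Hence every monomial coefficient of $Q$ is at most $2^{O(J)}$ in absolute value.

Do this for each row. The resulting approximation to $S$ has the form
$$\sum_{i+j\le J}\Delta_{ij}\,\big(F_1^{\circ i}\circ F_2^{\circ j}\big),$$
where each $\Delta_{ij}$ is a diagonal matrix with entries at most $2^{O(J)}$ in absolute value. By the properties in Section 2.1, its $\gamma_2$ norm is at most $(J+1)^2\,2^{O(J)}N^J=N^{O(J)}$. ∎
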